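# Strong Continuity of the Solution Mapping for Parabolic Variational Inequalities: Two Components versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parabolic variational inequalities for $\mathbb R^m$-valued states, with the Dirichlet Laplacian, a Lipschitz perturbation, and a lower semicontinuous convex potential $j\ge j(0)=0$ acting pointwise. Their solutions have maximal $L^2$-regularity, and we ask whether they depend continuously on the control in the corresponding norm. We prove that this is so for every such potential if and only if $m\le2$. For $m=3$ we give an explicit convex constraint for which the solution jumps along a straight line of smooth controls, and we compute the jump. For every $m$, continuity holds when $j$ is the indicator function of a closed convex semialgebraic set plus a finite convex semialgebraic function.

## 1. Introduction

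Let $\Omega\subset\mathbb R^d$ be a bounded domain of class $C^2$, and put $H=L^2(\Omega;\mathbb R^m)$ and $V=H^1_0(\Omega;\mathbb R^m)$. This paper concerns the control system
$$
x'(t)+Ax(t)+\xi(t)=f(t,x(t))+Bu(t),\qquad \xi(t)\in\partial\phi(x(t)),\qquad x(0)=x_0 \tag{1}
$$
on $(0,T)$. Here $A=-\Delta$, the mapping $f(t,\cdot):V\to H$ is Lipschitz, $B$ is a bounded operator from a Hilbert space $Y$ into $H$, and
$$
\phi(v)=\int_\Omega j(v),\qquad j:\mathbb R^m\to[0,\infty]\ \text{convex and lower semicontinuous},\qquad j(0)=0. \tag{2}
$$
We call $\xi$ the multiplier. By the theory of Brézis [1], solutions with $x_0\in V$ and $\phi(x_0)<\infty$ belong to
$$
\mathcal W=L^2(0,T;D(A))\cap W^{1,2}(0,T;H).
$$
Our question is for which potentials the mapping $u\mapsto x$ is continuous from $L^2(0,T;Y)$ into $\mathcal W$.

The question comes from Ju and Jeong [2]. Their Theorem 6(2) asserts this continuity for any $\phi$ satisfying a resolvent condition (A), which holds for (2), and they use it in deriving optimality conditions. Their estimate (50), however, omits the difference of the two multipliers. We show that the assertion is false in general, and that in the class (2) its validity depends on the number of components.

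For scalar obstacle problems, continuity follows by combining an $L^1$ estimate of Brézis–Strauss type [3] with the Lewy–Stampacchia inequalities; see Blomeyer and Christof [4] for parabolic versions of both. These tools use the order of $\mathbb R$. The results we know for systems concern particular constraints. Rodrigues and Santos [5] describe the multipliers for the Gibbs simplex and prove stability of the contact sets under nondegeneracy conditions. For the ball, Azevedo and Santos [6, Theorem 4.1] prove weak convergence of the multipliers when the forces converge uniformly. Our theorem gives strong convergence for simplices and balls under $L^2$ convergence of the forces, without nondegeneracy conditions. To our knowledge, the threshold between two and three components has not been observed before.

Section 2 expresses the possible loss of convergence through the pairing of $Ax$ with $\xi$. In Section 3 we prove that this pairing is weakly lower semicontinuous along curves in two cases: when the domain of $j$ has dimension at most two, and when $j$ is a semialgebraic constraint plus a finite semialgebraic function. The first case needs no smoothness or growth condition.

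Section 4 contains the main results, Theorem 7 on continuity and Theorem 8 on its failure for $m\ge3$. Section 5 applies them to quadratic cost functions.

## 2. Regularity and Convergence of Solutions

We write $Q=(0,T)\times\Omega$ and $\|v\|=|\nabla v|_{L^2(\Omega)}$. The norm and inner product of $L^2(Q;\mathbb R^m)$ are $\|\cdot\|_2$ and $(\cdot,\cdot)_2$. We have $D(A)=H^2\cap V$, and we put $\|x\|_{\mathcal W}^2=\|x'\|_2^2+\|Ax\|_2^2$. The indicator function and normal cone of a convex set $K$ are $I_K$ and $N_K$. Throughout we assume (2) and the following.

**(F)** The mapping $f:(0,T)\times V\to H$ is measurable in $t$, $f(\cdot,0)\in L^2(0,T;H)$, and $|f(t,v_1)-f(t,v_2)|_H\le L\|v_1-v_2\|$.

The relation $\xi\in\partial\phi(v)$ means that $\xi\in H$ and $\xi\in\partial j(v)$ a.e. The resolvent of $A$ acts on each component by the same symmetric sub-Markov kernel. Jensen's inequality therefore gives $\phi((I+\epsilon A)^{-1}v)\le\phi(v)$, which is condition (A) of [2] with $h=0$. It follows that
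$$
(Av,\xi)_H\ge0\qquad (v\in D(A),\ \xi\in\partial\phi(v)), \tag{3}
$$
and that $A+\partial\phi$ is the subdifferential of $\Phi=\frac12\|\cdot\|^2+\phi$ [1, Proposition 2.17].

By [1, Theorem 3.6], for $F\in L^2(0,T;H)$ and $\Phi(x_0)<\infty$ the problem $x'+\partial\Phi(x)\ni F$, $x(0)=x_0$, has a unique solution, and
$$
\|x'\|_2^2+\Phi(x(T))=\Phi(x_0)+(F,x')_2. \tag{4}
$$
By (3), $x\in\mathcal W$. The difference $X$ of two solutions satisfies
$$
\tfrac12\tfrac{d}{dt}|X|_H^2+\|X\|^2\le|F_1-F_2|_H\,|X|_H. \tag{5}
$$
Hence the map sending $v$ to the solution with $F=f(\cdot,v)+Bu$ is a contraction of $L^2(0,T;V)$ with the weight $e^{-L^2t}$. So (1) has a unique solution $x\in\mathcal W$, with multiplier $\xi\in L^2(0,T;H)$.

We consider data with finite $\Phi(x_{0n})$ and $\Phi(x_0)$ such that
$$
u_n\to u\ \text{in }L^2(0,T;Y),\qquad x_{0n}\to x_0\ \text{in }V,\qquad \phi(x_{0n})\to\phi(x_0). \tag{6}
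$$
The last condition is automatic if the initial value is fixed or $j$ is an indicator function. The corresponding solutions are denoted by $(x_n,\xi_n)$ and $(x,\xi)$.

**Proposition 1.** *Under (6), $x_n'\to x'$ and $Ax_n+\xi_n\to Ax+\xi$ strongly in $L^2(Q)$, while $Ax_n\rightharpoonup Ax$ and $\xi_n\rightharpoonup\xi$. Moreover,*
$$
\|x_n-x\|_{\mathcal W}^2=\|\xi_n-\xi\|_2^2+o(1)=(Ax,\xi)_2-(Ax_n,\xi_n)_2+o(1). \tag{7}
$$

*Proof.* By (5) and Gronwall's inequality, $x_n\to x$ in $L^2(0,T;V)\cap C([0,T];H)$. Thus the right-hand sides of (1) converge in $L^2(Q)$.

We next use the standard energy argument (see [7]). By (4), $x_n'$ is bounded, so $x_n'\rightharpoonup x'$. By (4), (6) and the lower semicontinuity of $\Phi$, we have $\limsup\|x_n'\|_2\le\|x'\|_2$. Hence $x_n'$ converges strongly, and so does $Ax_n+\xi_n$.

By (3) both summands are bounded, which gives their weak convergence. Finally,
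$$
\|A(x_n-x)\|_2^2=-(A(x_n-x),\xi_n-\xi)_2+o(1),
$$
and expanding the right-hand side gives (7). ∎

**Remark 2.** For fixed $x_0$, (7) shows that $u\mapsto(Ax,\xi)_2$ is upper semicontinuous, and that it has the same points of continuity as $u\mapsto x\in\mathcal W$. By Baire's theorem these points form a dense $G_\delta$ set for every $j$. The issue is whether exceptional controls exist.

## 3. Convex Functions along Curves

In this section primes denote derivatives in one real variable, and $D^2$ is the second distributional derivative. The first two lemmas are variants of Kato's inequality [8].

**Lemma 3.** *Let $\gamma\ge0$ be continuous on an open interval $I$ and vanish outside an open set $U\subset I$. If $D^2\gamma\ge\nu$ in $U$ for a finite signed measure $\nu$, then $D^2\gamma\ge1_U\nu$ in $I$.*

*Proof.* Let $(a,b)$ be a component of $U$, and let $D^2P=1_{(a,b)}\nu$. Then $P$ is differentiable at $a$ and $b$. The function $1_{(a,b)}\gamma-P$ is continuous on $I$, convex on $(a,b)$, and affine on either side of $(a,b)$. At an end point lying in $I$, its left derivative does not exceed its right derivative, because $\gamma$ is nonnegative and vanishes there. So the function is convex on $I$. Summing over the components proves the claim. ∎

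A *pair* on a bounded open interval $I$ consists of $y\in H^2(I;\mathbb R^m)$ and $\xi\in L^2(I;\mathbb R^m)$ with $\xi\in\partial j(y)$ a.e. It is a *Dirichlet pair* if $y$ vanishes at both end points.

**Lemma 4.** *(1) For a pair, $g=j(y)$ is finite and absolutely continuous on $\bar I$, $g'=\xi\cdot y'$, and $D^2g\ge\xi\cdot y''$ in $I$. This holds for any proper lower semicontinuous convex $j$.*

*(2) For a Dirichlet pair, extend $g$ and $\xi\cdot y''$ by zero. Then*
$$
\mu=D^2g-\xi\cdot y''\,dr
$$
*is a finite nonnegative measure on $\mathbb R$, and*
$$
\mu(\mathbb R)=-\int_I\xi\cdot y''\,dr,\qquad \mu(\{r\in\bar I:y'(r)=0\})=0. \tag{8}
$$

*Proof.* (1) The chain rule is [1, Lemme 3.3]. For the inequality, divide
$$
g(r+h)+g(r-h)-2g(r)\ge\xi(r)\cdot\big(y(r+h)+y(r-h)-2y(r)\big)
$$
by $h^2$ and let $h\to0$.

(2) Lemma 3 gives $\mu\ge0$. The formula for the mass holds because $g$ has compact support. In particular $g'\in BV(\mathbb R)$.

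Let $Z=\{r\in\bar I:y'(r)=0\}$, let $r_0\in Z$, and put $I_\delta=I\cap(r_0-\delta,r_0+\delta)$. Then
$$
\int_{I_\delta}|g'|\le2\delta\,\|y''\|_{L^2(I_\delta)}\|\xi\|_{L^2(I_\delta)}=o(\delta).
$$
So both one-sided limits of $g'$ vanish at $r_0$. For $c\neq0$, the characteristic function of $\{g'>c\}$ is therefore a.e. constant near each point of $Z$. The coarea formula gives $|D^2g|(Z)=0$. Since $y''=0$ a.e. on $Z$, we get $\mu(Z)=0$. ∎

We shall establish the following property for two classes of potentials.

**(P)** Whenever $(y_n,\xi_n)$ are Dirichlet pairs on $I$ with $y_n\rightharpoonup y$ in $H^2$ and $\xi_n\rightharpoonup\xi$ in $L^2$,
$$
\limsup_{n\to\infty}\int_I\xi_n\cdot(y_n''-y'')\,dr\le0.
$$

For such a sequence, $y_n\to y$ in $C^1(\bar I)$, and $(y,\xi)$ is a Dirichlet pair by demiclosedness of the subdifferential. We may pass to subsequences and suppose that
$$
\xi_n\cdot(y_n''-y'')\,dr\overset{*}{\rightharpoonup}\sigma
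$$
as measures on $\bar I$. To prove (P) it suffices to show that $\sigma\le0$.

Let $g_n,\mu_n$ and $g,\mu$ be given by Lemma 4. Since
$$
\xi\cdot(y_n-y)\le g_n-g\le\xi_n\cdot(y_n-y),
$$
we have $g_n\to g$ in $L^2$. By (8), $g_n'$ is bounded in $BV(\mathbb R)$. Consequently
$$
g_n'\to g'\ \text{in }L^2,\qquad \mu_n\overset{*}{\rightharpoonup}\mu-\sigma,\qquad \sigma\le\mu. \tag{9}
$$

**Proposition 5.** *If $\operatorname{dom}j=\{j<\infty\}$ has dimension at most two, then (P) holds.*

*Proof.* All the curves lie in the linear span of $\operatorname{dom}j$. Restrict $j$ to this span, project $\xi_n$ orthogonally onto it, and if necessary add variables on which $j$ does not depend. We may thus assume that $m=2$ and that the interior $\mathcal O$ of $\operatorname{dom}j$ is nonempty.

By (8) and (9), $\sigma\le0$ on $\{y'=0\}$. It remains to prove that $\sigma\le0$ near each $r_0\in\bar I$ with $y'(r_0)\ne0$. After a reflection, either $r_0\in I$ (case I) or $r_0$ is the left end point (case II). The index $n=\infty$ will refer to the limit pair.

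*Step 1: writing the curves as graphs.* Choose $p_*\in\mathcal O$ off the line $y(r_0)+\mathbb Ry'(r_0)$. Introduce affine coordinates $(s,z)$ in which
$$
y(r_0)=(0,0),\qquad y'(r_0)=(1,0),\qquad p_*=\begin{cases}(0,-1)&\text{in case I},\\(1,-1)&\text{in case II}.\end{cases}
$$
Subgradients are transformed dually, so $\sigma$ is unchanged. In case II the change is linear, so we still have $y_n(r_0)=0$ and $j(0)=0$.

Write $y_n=(s_n,z_n)$. After discarding finitely many $n$, there is a compact interval $N$, which is a neighbourhood of $r_0$ in $\bar I$, on which
$$
\tfrac12\le s_n'\le2,\qquad |z_n'|\le\tfrac14,\qquad |z_n|\le\tfrac12\qquad(n\le\infty).
$$
Put $\Sigma=[-\delta,\delta]$ and $b(s)=-1$ in case I. Put $\Sigma=[0,\delta]$ and $b(s)=-s$ in case II. Take $\delta\in(0,1)$ so small that $\Sigma\subset s_n(N)$ for all large $n\le\infty$ and, in case I, $\Sigma\times\{-1\}\subset\mathcal O$.

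On $\Sigma$ define $h_n=z_n\circ s_n^{-1}$. There is a constant $C$ such that, for all these $n$ and all interior points $s$ of $\Sigma$,
$$
(s,b(s))\in\mathcal O,\qquad b(s)<h_n(s),\qquad j(s,b(s))\le C\,(h_n(s)-b(s)). \tag{10}
$$
In case I this follows from $|h_n|\le\frac12$. In case II it follows from $|h_n(s)|\le s/2$ and $j(s,-s)\le s\,j(p_*)$.

Set $\ell(s,z)=j(s,z)+Cz$. Since $j\ge0$, (10) gives $\ell(s,b(s))\le\ell(s,h_n(s))$. Thus the convex function $\ell(s,\cdot)$ has a nonnegative left derivative at $h_n(s)$ and is nondecreasing to the right of this point. Define
$$
k_n(s)=\ell(s,h_n(s)),\qquad \eta_n=C+\xi_n^{(2)}\circ s_n^{-1},
$$
where $\xi_n^{(2)}$ is the second component. We write $h,k,\eta$ for $n=\infty$, and put $v_n=h_n-h$.

For a.e. $s$, the number $\eta_n(s)$ is a subgradient of $\ell(s,\cdot)$ at $h_n(s)$, so $\eta_n\ge0$. By change of variables, $\eta_n\rightharpoonup\eta$ in $L^2(\Sigma)$ and $v_n\rightharpoonup0$ in $H^2(\Sigma)$. Lemma 4(1), applied to the curve $(s,h_n(s))$, gives
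$$
D^2k_n\ge\eta_nh_n''\quad\text{in the interior of }\Sigma. \tag{11}
$$
Also, $k'=(g'/s_\infty')\circ s_\infty^{-1}+Ch'$ has bounded variation. So $\kappa=D^2k$ is a finite measure on the interior of $\Sigma$.

Differentiating $y_n=(s_n,h_n(s_n))$ twice, we find
$$
\xi_n\cdot y_n''=g_n'\,\frac{s_n''}{s_n'}+(s_n')^2\,\big((\eta_n-C)h_n''\big)\circ s_n.
$$
By (9), the first term on the right converges weakly in $L^1$ to the corresponding term of the limit pair. Let $\zeta\ge0$ be continuous on $\bar I$ and supported in $\{r\in N:|s_\infty(r)|\le\delta/2\}$. The functions $(\zeta s_n')\circ s_n^{-1}$ converge uniformly on $\Sigma$ to a function $\psi\ge0$ vanishing for $|s|>\delta/2$. Changing variables in the second term, and using the weak convergence of $\eta_n$ and $h_n''$, we obtain
$$
\int\zeta\,d\sigma=\lim_{n\to\infty}\int_\Sigma\psi\,\eta_nv_n''\,ds. \tag{12}
$$

*Step 2: the part below the limit curve.* Let $U_n$ be the set of interior points of $\Sigma$ at which $v_n>0$. Along a subsequence, $1_{U_n}v_n''\rightharpoonup w$ in $L^2$. Lemma 3 gives $1_{U_n}v_n''\le D^2(v_n^+)$ in the interior of $\Sigma$, so
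$$
w\le0.
$$
Since $v_n''=0$ a.e. on $\{v_n=0\}$, we also have $1_{\{v_n<0\}}v_n''\rightharpoonup-w$.

Let $\beta^-(s)$ and $\beta^+(s)$ be the left and right derivatives of $\ell(s,\cdot)$ at $h(s)$. Then $0\le\beta^-\le\eta\le\beta^+\le\infty$ a.e. Subgradients of a lower semicontinuous convex function of one variable converge to the left (right) derivative as the argument approaches a point from the left (right). Hence $1_{\{v_n<0\}}(\eta_n-\beta^-)\to0$ a.e. The convergence also holds in $L^2$, since $0\le\eta_n\le\eta$ on $\{v_n<0\}$. Therefore
$$
\int_{\{v_n<0\}}\psi\,\eta_nv_n''\,ds\to-\int_\Sigma\psi\,\beta^-w\,ds. \tag{13}
$$

*Step 3: the part above the limit curve.* Along a subsequence, $1_{U_n}\eta_nv_n''\,ds\overset{*}{\rightharpoonup}\tau$ on $\Sigma$. Consider the relatively open set
$$
E=\{s\in\Sigma:(s,h(s))\in\mathcal O\}.
$$
On each compact subset of $E$, the functions $\eta_n$ are uniformly bounded for large $n$, and $1_{U_n}(\eta_n-\beta^+)\to0$ a.e. Thus
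$$
\tau=\beta^+w\,ds\quad\text{on }E. \tag{14}
$$

Outside $E$ we must exclude a positive concentration. If $s\in U_n$, then $(s,h(s))$ lies strictly between $(s,b(s))\in\mathcal O$ and $(s,h_n(s))\in\operatorname{dom}j$. Hence $U_n\subset E$. In particular $w=0$ a.e. outside $E$.

Define $\gamma_n=k_n-k$ on $U_n$, and $\gamma_n=0$ elsewhere in $(-\delta,\delta)$. This function is continuous; in case II we use $v_n(0)=0$ here. Moreover $0\le\gamma_n\le\eta_nv_n$ a.e. on $U_n$, so $\gamma_n\to0$ in $L^1$. By (11) and Lemma 3,
$$
D^2\gamma_n\ge1_{U_n}(\eta_nh_n''\,ds-\kappa).
$$
Since $U_n\subset E$, this implies
$$
1_{U_n}\eta_nv_n''\,ds\le D^2\gamma_n+1_E\big(|\kappa|+\eta_n|h''|\,ds\big)\quad\text{in }(-\delta,\delta).
$$
In the limit, $\tau\le1_E(|\kappa|+\eta|h''|\,ds)$ there. So $\tau\le0$ on $(-\delta,\delta)\setminus E$. Together with (12)–(14), this gives
$$
\int\zeta\,d\sigma\le\int_E\psi\,(\beta^+-\beta^-)\,w\,ds\le0.\qquad∎
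$$

For general $m$ we introduce the following assumption.

**(S)** $j=I_K+j_0$, where $K\subset\mathbb R^m$ is closed, convex and semialgebraic, and $j_0:\mathbb R^m\to\mathbb R$ is convex and semialgebraic.

This allows polyhedra, balls, the Lorentz cone and the cone of positive semidefinite matrices as constraints. Using Whitney's condition (a) to control subgradients is an idea from Bolte, Daniilidis, Lewis and Shiota [9]. We apply it one order higher, on the graph of $\partial j$.

**Proposition 6.** *If (S) holds, then (P) holds.*

*Proof.* The graph $\mathcal G$ of $\partial j$ is closed and semialgebraic. We apply the stratification theorem for semialgebraic maps [10, 4.8] to the projection $(p,\xi)\mapsto p$ on $\mathcal G$. It gives finite $C^2$ Whitney stratifications of $\mathcal G$ and $\mathbb R^m$ such that each stratum $\mathcal M$ of $\mathcal G$ is mapped submersively onto a stratum $S$ of $\mathbb R^m$. The second stratification can be chosen to refine any given finite semialgebraic partition, so we may suppose that $j|_S$ is $C^2$ for each such $S$.

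For $(p,\xi)\in\mathcal M$, the function $\tilde p\mapsto j(\tilde p)-\xi\cdot\tilde p$ on $S$ has a minimum at $p$. Its Hessian $q_{p,\xi}$ at this point is a nonnegative symmetric form on $T_pS$.

*Step 1: semicontinuity of $q$.* If $\Psi$ is a local parametrization of $S$, the points $(\Psi(\theta),\xi)$ of $\mathcal M$ satisfy $D\Psi(\theta)^{\mathsf T}\xi=\nabla(j\circ\Psi)(\theta)$. Differentiating this identity along $\mathcal M$ gives
$$
q_{p,\xi}(a,\tilde a)=b\cdot\tilde a\qquad\big((a,b)\in T_{(p,\xi)}\mathcal M,\ \tilde a\in T_pS\big). \tag{15}
$$

Suppose that $(p_n,\xi_n)\to(p,\xi)$ in $\mathcal G$, that $a_n$ is tangent at $p_n$ to the stratum containing $p_n$, and that $a_n\to a\in T_pS$. We claim that
$$
\liminf_{n\to\infty} q_{p_n,\xi_n}(a_n,a_n)\ge q_{p,\xi}(a,a). \tag{16}
$$
We may suppose that all $(p_n,\xi_n)$ lie in one stratum $\mathcal M'$ and that the tangent spaces to $\mathcal M'$ at these points converge. Their limit contains $T_{(p,\xi)}\mathcal M$, by Whitney's condition (a), or by continuity if $\mathcal M'=\mathcal M$.

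By submersivity there is $b$ with $(a,b)\in T_{(p,\xi)}\mathcal M$. Choose $(\tilde a_n,\tilde b_n)\in T_{(p_n,\xi_n)}\mathcal M'$ converging to $(a,b)$. Nonnegativity of the form on $a_n-\tilde a_n$, together with (15), gives
$$
q_{p_n,\xi_n}(a_n,a_n)\ge2\tilde b_n\cdot a_n-\tilde b_n\cdot\tilde a_n\to b\cdot a=q_{p,\xi}(a,a).
$$

*Step 2: the absolutely continuous part.* For a Dirichlet pair, let $g''$ be the density of the absolutely continuous part of $D^2g$. For a.e. $r$, both $y$ and $g$ have second-order Taylor expansions at $r$. Also, for a.e. $r$, the point $r$ is not isolated in $y^{-1}(S)$, where $S$ is the stratum containing $y(r)$.

At such a point $y'(r)\in T_{y(r)}S$. Comparing the expansions along $y^{-1}(S)$ with Taylor's formula on $S$, we get
$$
q_{y(r),\bar\xi}(y'(r),y'(r))=g''(r)-\bar\xi\cdot y''(r)\qquad\text{for every }\bar\xi\in\partial j(y(r)). \tag{17}
$$

Now take a sequence as in (P), and put $q_n=q_{y_n,\xi_n}(y_n',y_n')$. By (17), $q_n$ is the density of the absolutely continuous part of $\mu_n$, so $\mu_n\ge q_n\,dr$. For $\epsilon>0$ and a.e. $r$,
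$$
\liminf_{n\to\infty}\big(q_n+\xi_n\cdot y''+\epsilon|\xi_n|^2\big)\ge g''.
$$
Indeed, along a subsequence realizing a finite lower limit, $\xi_n(r)$ is bounded. A further subsequence converges to some $\bar\xi\in\partial j(y(r))$, and (16) and (17) apply.

The expression in parentheses is at least $-|y''|^2/(4\epsilon)$. Multiply it by a nonnegative continuous function, apply Fatou's lemma and (9), and let $\epsilon\to0$. This gives $\mu-\sigma\ge(g''-\xi\cdot y'')\,dr$. In other words, $\sigma$ is bounded above by the singular part of $\mu$.

*Step 3: the singular part.* We have $\partial j=N_K+\partial j_0$, and $\partial j_0$ is bounded on bounded sets. If $e\in N_K(y_n(r))$, then $e\cdot y_n$ has a maximum at $r$. So $e\cdot y_n''(r)\le0$ whenever $y_n$ has a second-order expansion at $r\in I$. Hence
$$
\xi_n\cdot(y_n''-y'')\le C|y_n''|-\xi_n\cdot y''\quad\text{a.e.}
$$
A subsequence of the right-hand side converges weakly in $L^1$. Thus $\sigma$ is bounded above by an absolutely continuous measure as well as by a singular one, and $\sigma\le0$. ∎

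## 4. Continuity of the Solution Mapping

**Theorem 7.** *Assume (2) and (F). Suppose that $\operatorname{dom}j$ has dimension at most two, or that (S) holds. Then (6) implies*
$$
x_n\to x\ \text{ in }\mathcal W,\qquad \xi_n\to\xi\ \text{ in }L^2(Q;\mathbb R^m).
$$
*In particular, this holds for every potential in (2) when $m\le2$.*

*Proof.* Property (P) holds by Proposition 5 or 6. It suffices to prove convergence along some subsequence of any given subsequence. By Proposition 1 and elliptic regularity, $x_n$ is bounded in $L^2(0,T;H^2\cap V)$.

Fix $i\in\{1,\dots,d\}$ and consider the lines $\Lambda\subset\mathbb R^{1+d}$ parallel to the $i$th spatial axis. We use Fubini's theorem and the slicing of Sobolev functions. After passing to a subsequence, the following holds for a.e. $\Lambda$: on each component $I$ of $\Lambda\cap Q$, the restrictions of $(x_n,\xi_n)$ and $(x,\xi)$ are Dirichlet pairs, and $x_n\to x$ in $L^2(I)$.

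For $\epsilon>0$ put
$$
E_n=\xi_n\cdot\partial_i^2(x-x_n)+\epsilon\big(|\xi_n|^2+|\partial_i^2x_n|^2\big).
$$
By (8), $\int_I\xi_n\cdot\partial_i^2x_n\le0$. Young's inequality then gives
$$
\int_IE_n\ge\frac\epsilon2\int_I\big(|\xi_n|^2+|\partial_i^2x_n|^2\big)-\frac1{2\epsilon}\int_I|\partial_i^2x|^2. \tag{18}
$$

We claim that $\liminf\int_IE_n\ge0$. Along a subsequence realizing a finite lower limit, (18) bounds the pairs in $H^2(I)\times L^2(I)$. A further subsequence converges weakly, and the first component of its limit is $x|_I$. The claim now follows from (P), whatever the weak limit of the second component is.

The last term of (18) is an integrable lower bound independent of $n$. Fatou's lemma, applied first to the sum over components and then to the integral over lines, yields $\liminf\int_QE_n\ge0$. Letting $\epsilon\to0$ and summing over $i$, we obtain
$$
\liminf_{n\to\infty}\,(\xi_n,Ax_n-Ax)_2\ge0.
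$$
Since $(\xi_n,Ax)_2\to(\xi,Ax)_2$, the conclusion follows from (7). ∎

We turn to three components. Let $K_*$ be the set of $p\in\mathbb R^3$ such that
$$
p_1\cos\frac{2\pi k}{n}+p_2\sin\frac{2\pi k}{n}\pm\frac{p_3}{n}\le1+\frac1{n^2}\qquad(1\le k\le n,\ n\ge1), \tag{19}
$$
for both choices of sign. Its boundary consists of a circle and countably many flat faces. Convex sets with accumulating faces go back at least to Kruskal's example of a nondifferentiable metric projection [11].

**Theorem 8.** *Let $m=3$, $j=I_{K_*}$, $f=0$, $Y=H$, $B=I$ and $x_0=0$. Let $e_3$ be the constant control $(0,0,1)$.*

*(1) The set $K_*$ is compact and contains the unit ball. For every control $u=(u_1,u_2,0)\in L^2(Q;\mathbb R^3)$, with state $x$ and multiplier $\xi$,*
$$
\lim_{\lambda\to0,\ \lambda\ne0}\|x(u+\lambda e_3)-x(u)\|_{\mathcal W}^2=\int_Q|\xi|\,|\nabla x|^2. \tag{20}
$$

*(2) The right-hand side is positive for some such $u\in C_c^\infty(Q;\mathbb R^3)$. For this $u$, (20) also holds for the Lipschitz potential $j=c\operatorname{dist}(\cdot,K_*)$ if $c$ is large.*

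*(3) For every $m\ge3$, there is a potential satisfying (2) for which $u\mapsto x(u)\in\mathcal W$ is discontinuous.*

*Proof.* (1) The unit ball lies in $K_*$ because $\sqrt{1+n^{-2}}\le1+n^{-2}$. Write $\bar p=(p_1,p_2)$. A suitable choice of $k$ in (19) gives
$$
|\bar p|\cos\frac\pi n+\frac{|p_3|}n\le1+\frac1{n^2}\qquad(p\in K_*,\ n\ge1).
$$
Letting $n\to\infty$, we see that $|\bar p|\le1$, and that $|\bar p|=1$ forces $p_3=0$. Taking $n=1$ then gives $|p_3|\le3$.

Let $\Gamma=\{|\bar p|=1,\ p_3=0\}$. At $p\in\Gamma$ we have $N_{K_*}(p)=[0,\infty)p$, because $K_*$ lies between the unit ball and the cylinder $|\bar p|\le1$. Near a point of $K_*\setminus\Gamma$, all but finitely many of the inequalities (19) hold automatically. The normal cone at such a point is therefore generated by the normals of the active inequalities.

We repeatedly use that the derivatives of a Sobolev function vanish a.e. on each of its level sets.

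By the symmetry $p_3\mapsto-p_3$ and uniqueness, the third component of $x$ is zero. Hence $\xi=0$ where $|x|<1$, and $\xi=|\xi|x$ where $|x|=1$. On the latter set $\Delta|x|^2=0$ a.e., that is, $-x\cdot\Delta x=|\nabla x|^2$. So
$$
(Ax,\xi)_2=\int_Q|\xi|\,|\nabla x|^2. \tag{21}
$$

Let $(x_\lambda,\xi_\lambda)$ correspond to $u+\lambda e_3$ with $\lambda\ne0$. On $\{x_\lambda\in\Gamma\}$, the third components of $x_\lambda'$, $\Delta x_\lambda$ and $\xi_\lambda$ vanish a.e. The third equation in (1) reads $0=\lambda$ there, so this set has measure zero.

For each of the countably many inequalities $a\cdot p\le\alpha$ in (19), we have $a\cdot x_\lambda'=a\cdot\Delta x_\lambda=0$ a.e. on $\{a\cdot x_\lambda=\alpha\}$. The description of the normal cones now gives
$$
\xi_\lambda\cdot x_\lambda'=\xi_\lambda\cdot\Delta x_\lambda=0\quad\text{a.e. in }Q. \tag{22}
$$
Thus $(Ax_\lambda,\xi_\lambda)_2=0$, and (20) follows from (7) and (21).

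(2) Choose $\theta,\vartheta\in C_c^\infty(Q)$ with $0\le\theta\le1$, $0\le\vartheta\not\equiv0$, and $\theta=1$ on the support of $\vartheta$. Let $\omega_1$ be the first spatial coordinate, and put
$$
x=\theta\,(\cos\omega_1,\sin\omega_1,0),\qquad \xi=\vartheta x,\qquad u=x'-\Delta x+\xi.
$$
These functions solve (1), and the right-hand side of (20) equals $\int_Q\vartheta>0$.

By (22), $|\xi_\lambda|^2=\xi_\lambda\cdot(u+\lambda e_3)$. So $\xi$ and the $\xi_\lambda$ with $0<|\lambda|\le1$ are bounded by one constant $c$. At $p\in K_*$, the subdifferential of $c\operatorname{dist}(\cdot,K_*)$ is $\{e\in N_{K_*}(p):|e|\le c\}$. The same functions therefore solve (1) for this potential.

(3) Use the indicator function of $K_*\times[-1,1]^{m-3}$, with the additional components of the controls equal to zero. ∎

In Theorem 8(2) the multipliers stay bounded and oscillate. They can also concentrate when $m=3$. The next example shows that in (S) it is not enough for $j$ to be semialgebraic and continuous on its closed domain.

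**Example 9.** Let $\Omega=(-2,2)$, $f=0$ and $B=I$. Put
$$
j(p)=\max\{0,\ |p_1|+p_3,\ 1-\sqrt{1-p_2}\}\quad\text{if }p_2\le1,
$$
and $j(p)=\infty$ otherwise. Take $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$. Then $y=(r\theta,\theta,\theta)$ and $\xi=(\operatorname{sign}r,0,1)$ form a Dirichlet pair.

Let $\chi(X)=(X^2-1)/4$ for $|X|\le1$, and $\chi(X)=(|X|-1)/2$ otherwise. For small $\epsilon>0$ put
$$
\chi_\epsilon(r)=\chi(r/\epsilon^2)\,\theta(r/\epsilon^{3/2}),\qquad
y_\epsilon=\big(r\theta,\ (1-\epsilon^2)\theta+\epsilon^3\chi_\epsilon,\ (1-\epsilon-\epsilon^2)\theta\big).
$$
For $|r|\ge1$, the second entry in the maximum defining $j(y_\epsilon)$ is the largest, since the third is at most $(1-\epsilon)\theta$ by convexity. For $|r|\le1$ and $X=r/\epsilon^2$, the third entry minus the second equals
$$
\epsilon^2\Big(\frac{\chi_\epsilon}{1+\sqrt{1-\epsilon\chi_\epsilon}}+1-|X|\Big).
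$$
This has the sign of $1-|X|$, because $|\chi_\epsilon|\le\frac12\big|1-|X|\big|$. We therefore obtain a Dirichlet pair $(y_\epsilon,\xi_\epsilon)$ by setting
$$
\xi_\epsilon=\Big(0,\ \frac1{2\epsilon\sqrt{1-\epsilon\chi_\epsilon}},\ 0\Big)\ \text{ for }|r|<\epsilon^2,\qquad \xi_\epsilon=\xi\ \text{ elsewhere}.
$$

The function $\epsilon^3\chi_\epsilon''$ equals $1/(2\epsilon)$ for $|r|<\epsilon^2$. It is $O(\epsilon^{-1/2})$ for $\epsilon^{3/2}<|r|<2\epsilon^{3/2}$, and it vanishes a.e. elsewhere. Hence $u_\epsilon=-y_\epsilon''+\xi_\epsilon$ converges in $H$ to $u=-y''+\xi$. Also $y_\epsilon\to y$ in $V$ and $\phi(y_\epsilon)\to\phi(y)$.

The stationary solutions $y_\epsilon$ of (1) thus have data converging in the sense of (6). Nevertheless, $|\xi_\epsilon-\xi|_H^2\to\frac12$.

## 5. Optimal Control Problems

Fix $x_0$ with $\Phi(x_0)<\infty$ and a nonempty closed convex set $\mathcal U_{ad}\subset L^2(0,T;Y)$. Consider the quadratic cost
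$$
J(v)=\|Gx(v)-z_d\|_M^2+(Rv,v)_{L^2(0,T;Y)}.
$$
Here $M$ is a Hilbert space, $z_d\in M$, $G\in\mathcal L(\mathcal W,M)$, and $R$ is bounded, symmetric and coercive.

**Corollary 10.** *(1) Under the assumptions of Theorem 7, $J$ is continuous. Every minimizing sequence has a subsequence converging strongly to an optimal control. Along it, the states converge in $\mathcal W$ and the multipliers converge in $L^2(Q)$.*

*(2) In the setting of Theorem 8, there is such a problem with a unique optimal control $u$ for which*
$$
\inf\{J(v):v\in\mathcal U_{ad},\ v\ne u\}>J(u),
$$
*although $\mathcal U_{ad}$ is a straight line of smooth controls.*

*Proof.* (1) Continuity follows from Theorem 7. A minimizing sequence is bounded, so we may suppose that $u_n\rightharpoonup u\in\mathcal U_{ad}$. By (3)–(5), the states are bounded in $\mathcal W$ and the multipliers are bounded in $L^2(Q)$.

The embedding $\mathcal W\subset L^2(0,T;V)$ is compact and $\partial\phi$ is demiclosed, so $x(u_n)\rightharpoonup x(u)$ in $\mathcal W$. Both terms of $J$ are lower semicontinuous along the sequence. Hence $u$ is optimal and $(Ru_n,u_n)\to(Ru,u)$. It follows that $u_n\to u$ strongly, and Theorem 7 applies.

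(2) Take $u$ from Theorem 8(2). Put $\mathcal U_{ad}=u+\mathbb Re_3$, $M=L^2(Q;\mathbb R^3)$, $G=A$, $z_d=Ax(u)$ and $R=I$. Then
$$
J(u+\lambda e_3)-J(u)=\|Ax(u+\lambda e_3)-Ax(u)\|_2^2+\lambda^2|Q|.
$$
By Proposition 1 and (20), the first term has a positive limit as $\lambda\to0$, $\lambda\neq0$. The sum therefore has a positive infimum over $\lambda\ne0$. ∎
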